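\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Pow}{\mathsf{Pow}}
\newcommand{\Vh}{\widehat{V}}

\title{With Many Signals, Each Adversarial Subject Costs Exactly Two\\
in False Discovery Rate Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study control of the false discovery rate (FDR) when an adversary corrupts the data behind the p-values. Each of $n$ subjects is measured on $N$ hypotheses, and the adversary replaces $c<n/2$ subjects after seeing everything. Consider any two-group model with independent hypotheses, exchangeable subjects and $s\le N/2$ expected signals, where $s\to\infty$ and $\log\binom{n}{2c}=O(s)$. We prove that full asymptotic power at every FDR level is attainable against the adversary if and only if it is attainable from $n-2c$ clean subjects. The condition on $s$ is sharp: whenever $s=o(\log\binom{n}{2c})$, the equivalence fails in some model. We also give a variant of the Benjamini--Hochberg procedure with finite-sample FDR control under every such attack. It accepts any valid tests that are independent or weakly dependent across hypotheses. With likelihood ratio tests it attains the limit above when $s\gg c\log(en/c)$. For i.i.d.\ subjects, $s\gg n$ and $c/n$ bounded away from $1/2$, we prove two refinements. Under a normal approximation for the log-likelihood ratio, we find the optimal power at level $q$ throughout the critical window, up to $2q$. And if the adversary can read only $n-2c-\gamma n$ honest subjects, for a fixed $\gamma>0$, the price drops from $2c$ to $c$. Our procedures take exponential time in general.
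\end{abstract}

\section{Introduction}

The Benjamini--Hochberg (BH) procedure \cite{BH} is the standard way to turn thousands of tests into a list of discoveries with a guaranteed false discovery rate. Chen, Szechtman and Seri \cite{CSS} showed that an adversary who rewrites a few p-values can break this guarantee, and they point out that such changes originate in changes to the data. This raises a question for the decision maker: how much more data is needed before a list of discoveries can be trusted in the presence of an adversary?

We answer this question when the unit of corruption is a \emph{subject}, such as a patient, a laboratory or a sensor, that contributes a measurement to every test. A budget counted in p-values does not describe this threat, since one fabricated subject can move every z-score to any desired value. The obvious repair is to make each p-value robust and then apply BH. This can destroy nearly all power, because $c$ subjects may be enough to make any given null look like an alternative.

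The FDR, however, concerns the list as a whole, and the adversary must use the same $c$ subjects for every hypothesis. We show that when signals are numerous, this constraint fixes the price of corruption exactly, whatever the null and alternative distributions are. Each corrupted subject costs itself and one honest subject.

\subsection{Literature Review}

The attacks of \cite{CSS} act on p-values, as do the Byzantine attacks of \cite{Zhang1}. Those of \cite{Zhang2} act on test points in conformal novelty detection. In these works a corrupted item belongs to a single hypothesis, and the main results quantify the inflation of the FDR. Partial conjunction p-values \cite{BHeller} limit the influence of a few studies, one hypothesis at a time. Sensitivity to the removal of a few observations is studied in \cite{BGM}.

Our adversary is that of the strong contamination model \cite{DK}. In that model a sparse Gaussian mean can be estimated with Euclidean error of order $\sqrt{s\log(eN/s)/n}+c/n$; see \cite{DK,PN}. This already indicates that a set of signals can be located when no single one can be confirmed. Such rates hold up to constant factors, so they do not distinguish $n$, $n-c$ and $n-2c$. For clean sparse sequences, the sharp multiple testing boundary is due to Abraham, Castillo and Roquain \cite{ACR}.

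The number $n-2c$ is familiar from the Singleton bound of coding theory \cite{Singleton}. The closest statistical result that we know is that of Ren, Yan and Mo \cite{RYM}. For one binary hypothesis and $n$ sensors, each taking an ever longer stream of measurements, they show that the optimal error exponent against $c$ Byzantine sensors is that of $n-2c$ honest ones. In our setting a subject may carry vanishingly little information on each hypothesis. No such law then holds for a single test (Proposition~\ref{prop:marginal}), and it is multiplicity that restores it. The role of the adversary's view has been studied in coding \cite{DJL} and in mean testing \cite{CHLLN}.

We borrow several tools. The balls into bins description of BH is from \cite{CSS}. Our certificate builds on simultaneous bounds for false discoveries \cite{GS,KR}, in the interpolated form of \cite{BNR}. Intersecting two well-behaved subsets of the sample is the idea behind resilience \cite{SCV}. Our lower bounds use the classical device of one data set with two explanations \cite{Huber,RYM}.

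\subsection{Preliminaries}

The clean data form an $n\times N$ matrix $X$ with entries in a standard Borel space. Rows are subjects and columns are hypotheses. We write $X_i$ for column $i$ and $X^K$ for the rows in $K\subseteq[n]:=\{1,\dots,n\}$. The labels partition $[N]$ into nulls $\cH_0$ and alternatives $\cH_1$, and $N_1:=|\cH_1|$. A procedure, possibly randomized, outputs a set $R\subseteq[N]$. Its false discovery proportion is $FDP:=|R\cap\cH_0|/(|R|\vee1)$, and $FDR:=\E\,FDP$.

We measure optimality in the \emph{two-group model}. Independently for each $i$, hypothesis $i$ is an alternative with probability $\pi$, and $X_i$ has law $Q_0$ if $i$ is null and $Q_1$ otherwise. The laws $Q_0,Q_1$ are exchangeable across subjects and otherwise arbitrary, so effect sizes may be random. We call the model \emph{i.i.d.} if $Q_0=P_0^{\otimes n}$ and $Q_1=P_1^{\otimes n}$. The expected number of signals is $s:=\pi N$, and the \emph{power} of a procedure is $\E|R\cap\cH_1|/s$. In this model the FDR and the power average over the labels.

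Let $\ell_K(X_i)$ be the posterior probability that $i\in\cH_1$ given the entries of $X_i$ in the rows $K$. We summarize the information in $m$ clean subjects by the \emph{overlap}
\[
\Omega_m:=\E\big[\ell_{[m]}(X_i)\mid i\in\cH_1\big]=\frac1\pi\,\E\big[\ell_{[m]}(X_i)^2\big]\in[0,1].
\]
The \emph{likelihood ratio p-value} from the rows $K$ is $Q_0\{x:\ell_K(x)\ge\ell_K(X_i)\}$. Throughout, $\Phi$ is the standard normal distribution function.

\subsection{The Benjamini--Hochberg (BH) Procedure}

Given ordered p-values $p_{(1)}\le\dots\le p_{(N)}$ and $q\in(0,1)$, the procedure $BH_q$ finds the largest $j$ with $p_{(j)}\le qj/N$ and rejects the $j$ smallest. Its FDR is at most $q$ if the p-values are independent and the null ones are super-uniform \cite{BH}. We will use that $BH_q$ rejects every list $S=\{i:p_i\le k/N\}$ for which
\begin{equation}\label{eq:bh}
k\le q|S|.
\end{equation}

\subsection{The Adversary and the $c$-Replacement Problem}

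Let $d(X,Y)$ be the number of rows in which $X$ and $Y$ differ. A \emph{$c$-attack} is a randomized map from $(\cH_1,X)$ to a matrix $Y$ with $d(X,Y)\le c$. The decision maker sees only $Y$. In the terms of \cite{CSS} this adversary is omniscient, and an attack that ignores the labels is oblivious.

The decision maker guards against $c$ corrupted subjects, but the actual number $r$ may be smaller. In a two-group model, the best guaranteed power is
\begin{equation}\tag{$c$-Replace}
\Pow_q(n,c,r):=\sup_{\substack{\text{procedures with }FDR\le q\\ \text{under every $c$-attack}}}\ \ \inf_{r\text{-attacks}}\ \text{power}.
\end{equation}
We always take $0\le r\le c$ and
\[
m:=n-c-r\ge1 .
\]
The worst case is $r=c$. The clean benchmark $\Pow_q(m,0,0)$ refers to the same model restricted to its first $m$ rows.

\subsection{Main Results}

In Section~\ref{sec:alg} we give a defense, CERTIFY-$c$, and an attack, MIRROR-$r$, each with non-asymptotic guarantees. The defense needs only valid p-values with limited dependence across hypotheses (Assumption~\ref{ass:p}). The attack works against every procedure in every two-group model.

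In Section~\ref{sec:theory} we consider two-group models with $\pi\le1/2$ and $s\to\infty$, and ask when power tending to one is attainable at every level $q$. In each row of the following table, this happens exactly when it happens with the stated number of clean subjects. The FDR is always protected against every $c$-attack, and $\gamma>0$ is any constant.

\begin{center}
\begin{tabular}{lll}
\toprule
Adversary actually faced & Clean subjects & Conditions\\
\midrule
replaces $c$ subjects & $n-2c$ & $\log\binom n{2c}=O(s)$\\[2pt]
replaces $r\le c$ subjects & $n-c-r$ & $\log\binom n{c+r}=O(s)$\\[2pt]
replaces $c$, reads at most $n-2c-\gamma n$ others & $n-c$ & i.i.d.\ model, $n=o(s)$\\
\bottomrule
\end{tabular}
\end{center}

The first two rows are our main result, Theorem~\ref{thm:law}, and Theorem~\ref{thm:sharp} shows that their condition cannot be weakened. The third row is Theorem~\ref{thm:view}. Theorems~\ref{thm:effects} and~\ref{thm:window} treat two regimes in which full power is out of reach, and find the optimal power there up to $2q$. Section~\ref{sec:examples} gives examples. All proofs are in the Appendix.

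\section{Subsamples as Balls into Bins}\label{sec:bins}

Let $\cK$ be the family of nonempty sets $K\subseteq[n]$ with $|K|\ge n-2c$, and let $H:=\log|\cK|$. Then $H\le n\log 2$, and $H\le 2c\log(en/c)$ for $c\ge1$. For each $K\in\cK$ the decision maker computes p-values $p_i^K(Y)$ from the rows in $K$ alone. These can come from ordinary $t$-tests or rank tests, with no robustness of their own.

\begin{assumption}\label{ass:p}
There is a known $\kappa\ge1$ such that, given the labels, for each $K\in\cK$:
\begin{enumerate}
\item[(i)] $\PP(p_i^K(X)\le t)\le t$ for all $i\in\cH_0$ and $t\in[0,1]$;
\item[(ii)] $\E\prod_i f_i(p_i^K(X))\le\prod_i\big(\E f_i(p_i^K(X))^\kappa\big)^{1/\kappa}$ for all measurable $f_i\ge0$.
\end{enumerate}
\end{assumption}

Suppose that each p-value uses only its own column. Then (ii) holds with $\kappa=1$ for independent columns. By H\"older's inequality, it holds if the columns split into $\kappa$ classes that each consist of independent columns. It also holds for independent Gaussian rows whose common correlation matrix has largest eigenvalue at most $\kappa$. Indeed, \cite[Theorem 1(i)]{CDP} gives the inequality in (ii) for functions of jointly Gaussian vectors whose joint covariance is at most $\kappa$ times its block diagonal.

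For each $K$, regard the p-values as balls thrown into $N$ bins of width $1/N$. For $k\in[N]$, the \emph{list} and the clean \emph{null load} of the first $k$ bins are
\[
S_{K,k}(Y):=\{i:p_i^K(Y)\le k/N\},\qquad B^0_{K,k}:=|S_{K,k}(X)\cap\cH_0| .
\]
The adversary controls every system that uses a replaced row, and it chooses which systems stay intact. We therefore bound all the clean loads at once. Fix $\eta\in(0,1]$ and set
\[
L:=\frac\kappa\eta\Big(H+\log\frac{3\kappa}{\eta^2}\Big).
\]

\begin{lemma}\label{lem:loads}
Under Assumption~\ref{ass:p}, for all $x\ge\eta$ and $u\ge0$,
\[
\PP\Big(B^0_{K,k}\ge(1+x)(k+L+u)\text{ for some }K\in\cK,\ k\in[N]\Big)\le\exp\Big(-\frac{(x-\eta)L+xu}{\kappa}\Big).
\]
\end{lemma}

\section{Defensive and Adversarial Algorithms}\label{sec:alg}

\subsection{Defensive Algorithm: CERTIFY-$c$}

We estimate the number of nulls in a set $S\subseteq[N]$ by
\begin{equation}\label{eq:vhat}
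\Vh(S):=\max_{\substack{G\subseteq[n]\\|G|=n-c}}\ \ \min_{\substack{K\in\cK,\ K\subseteq G\\ k\in[N]}}\ \Big\{k+L+|S\setminus S_{K,k}(Y)|\Big\}.
\end{equation}
This describes a game. A skeptic strikes out $c$ subjects, and a proponent of $S$ replies by striking out up to $c$ more. The remaining subjects must support most of $S$. The first move removes forged evidence for $S$, and the second removes forged evidence against it. Call $S$ \emph{certified} if
\[
(1+2\eta)\,\Vh(S)\le q|S|,
\]
which is the counterpart of \eqref{eq:bh}. CERTIFY-$c$ runs as follows:
\begin{enumerate}
\item IF a certified set exists, output one that maximizes $|S|-(1+\eta)\Vh(S)$.
\item ELSE output the empty set.
\end{enumerate}

\begin{theorem}[FDR control]\label{thm:fdr}
Suppose Assumption~\ref{ass:p} and fix the labels. Any procedure whose output is certified or empty has $FDR\le q$ under every $c$-attack.
\end{theorem}

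The next result says that the procedure nearly matches the size of any large set of alternatives that $m$ clean subjects would reveal. It need not know $r$.

\begin{theorem}[Power]\label{thm:power}
Suppose Assumption~\ref{ass:p} and fix the labels. Let a fixed set $A\subseteq\cH_1$ and an integer $k\ge1$ satisfy $(1+2\eta)(3k+2L)\le q|A|$ and
\[
\sum_{i\in A}\PP\big(p_i^K(X)>k/N\big)\le k\qquad\text{whenever }|K|=m .
\]
Then, with probability at least $1-2e^{-\eta k/(4\kappa)}$, CERTIFY-$c$ makes at least $|A|-8k-4L$ true discoveries on every $Y$ with $d(X,Y)\le r$.
\end{theorem}

\begin{remark}[Computation]\label{rem:lists}
The search may be restricted to the $N|\cK|$ lists $S_{K,k}(Y)$. Given the p-values, the running time is then polynomial in $N$, $n$ and $|\cK|$, hence polynomial in the input size if $c=O(1)$ or $n=O(\log N)$. Theorem~\ref{thm:fdr} still applies. If $A=\cH_1$, $q$ is fixed and $k+L=o(N_1)$, then on the event of Theorem~\ref{thm:power} this version misses only $O(k+L)$ alternatives.
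\end{remark}

\subsection{Adversarial Algorithm: MIRROR-$r$}

In a two-group model, the adversary can invent a second world that agrees with the real one on $m$ subjects. MIRROR-$r$ runs as follows:
\begin{enumerate}
\item Read the first $m$ rows of $X$.
\item Draw fresh labels and data $(\cH_1',X')$ from the model, conditionally on those rows.
\item Replace the last $r$ rows of $X$ by those of $X'$.
\end{enumerate}
The $c$ honest subjects in the middle now look like forgeries in the second world. A procedure that guards against $c$ forgeries can report little beyond the alternatives that the two worlds share.

\begin{theorem}\label{thm:mirror}
In any two-group model, a procedure with $FDR\le q$ under every $c$-attack has power at most
\[
\Omega_{n-c-r}+2q+2/\sqrt s
\]
under MIRROR-$r$.
\end{theorem}

MIRROR-$r$ knows the model, but it is oblivious and does not depend on the procedure.

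\section{Theoretical Analysis: The Exact Price of Adversarial Robustness}\label{sec:theory}

\begin{assumption}\label{ass:seq}
We are given a sequence of two-group models with $\pi\le1/2$ and $s\to\infty$. All of $N,n,c,r,\pi,Q_0,Q_1$ may vary along the sequence, and $n$ may stay bounded.
\end{assumption}

In this section $q$ and $\eta$ are fixed, and CERTIFY-$c$ is run with $\kappa=1$.

\subsection{Case of Full Power}

\begin{theorem}[Main theorem]\label{thm:law}
Suppose Assumption~\ref{ass:seq} and $\log\binom n{c+r}=O(s)$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Pow_q(n,c,r)\to1$ for every $q\in(0,1)$;
\item[(ii)] $\Pow_q(n-c-r,0,0)\to1$ for every $q\in(0,1)$;
\item[(iii)] $BH_q$, applied to likelihood ratio p-values from $n-c-r$ clean subjects, has power tending to $1$ for every $q\in(0,1)$;
\item[(iv)] $\Omega_{n-c-r}\to1$.
\end{enumerate}
If they hold and $H=o(s)$, then CERTIFY-$c$ with likelihood ratio p-values has power tending to $1$, uniformly over $r$-attacks.
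\end{theorem}

There is no factor $1+o(1)$ in the number of subjects, and no regularity condition on $Q_0$ or $Q_1$. The condition on $s$ always holds when $s\ge n$. The case $r=0$ shows that being prepared for an attack costs $c$ subjects. Each subject that is actually corrupted costs one more.

The quantity $\log\binom n{c+r}$ measures the adversary's freedom to choose the subjects on which two worlds agree. Once it is of larger order than $s$, this freedom can be decisive.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $(n,c,r,s)$ be any sequence with $s\to\infty$ and $s=o\big(\log\binom n{c+r}\big)$. There are values of $N$ and i.i.d.\ two-group models, with $s$ expected signals and $\pi\to0$, such that $\Omega_{n-c-r}\to1$ but $\limsup\Pow_q(n,c,r)\le2q$ for every $q$.
\end{theorem}

\subsection{Case of Partial Power}

Power can be partial because some signals are strong and others weak. For Gaussian data, CERTIFY-$c$ with ordinary z-tests is then nearly optimal, without knowing the sparsity or the effect sizes.

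\begin{theorem}[Unequal effects]\label{thm:effects}
Suppose Assumption~\ref{ass:seq}, $H=o(s)$, $\pi\to0$ and $(n-c-r)/n\to\rho>0$. Let null columns have i.i.d.\ $N(0,1)$ entries. Let an alternative column draw $\xi_i$ from a fixed continuous law on $(0,\infty)$ and then have i.i.d.\ $N\big(\xi_i\sqrt{2\log(1/\pi)/n},\,1\big)$ entries. Put $\beta^*:=\PP(\xi_i\sqrt\rho>1)$. Then CERTIFY-$c$ with one-sided z-tests has power at least $\beta^*-o(1)$, uniformly over $r$-attacks, and
\[
\limsup\Pow_q(n,c,r)\le\beta^*+2q .
\]
\end{theorem}

Power can also be partial because every signal sits at the detection boundary. In an i.i.d.\ model with $P_1\ll P_0$, let $\Lambda_K(X_i)$ be the sum of $\log(dP_1/dP_0)$ over the entries of $X_i$ in the rows $K$. Let $D$ and $\sigma^2\in(0,\infty)$ be the mean and variance of one summand under $P_1$.

\begin{theorem}[Critical window]\label{thm:window}
Suppose Assumption~\ref{ass:seq} with such models, $H=o(s)$, and $m=n-2c\ge\gamma n$ for a fixed $\gamma>0$. Put $\omega:=\sigma\sqrt m$. Suppose that $\omega\to\infty$, that $mD/\omega\to\infty$, and that $(\Lambda_{[m]}-mD)/\omega$ converges in law to $N(0,1)$ under $Q_1$. If
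\[
\frac{(n-2c)D-\log(1/\pi)}{\sigma\sqrt{n-2c}}\longrightarrow b\in\mathbb R,
\]
then for every $q\in(0,1)$,
\[
\Phi(b)\le\liminf\Pow_q(n,c,c)\le\limsup\Pow_q(n,c,c)\le\Phi(b)+2q .
\]
\end{theorem}

The case $c=0$ is allowed, so the same bounds hold for $n-2c$ clean subjects. The two limiting power curves therefore coincide as $q\downarrow0$. The three conditions on $\omega$ and $\Lambda_{[m]}$ hold for any fixed pair $P_0,P_1$ as above when $m\to\infty$, where the formula parallels Strassen's normal approximation \cite{Strassen}. They also hold for $P_0=N(0,1)$ and $P_1=N(a,1)$ when $\pi\to0$ and $a\sqrt{n-2c}-\sqrt{2\log(1/\pi)}\to b$. This is the boundary of \cite{ACR}, with $n-2c$ in place of $n$.

Theorem~\ref{thm:window} needs an idea beyond \eqref{eq:vhat}. When $c$ is proportional to $n$, different subsamples reveal different signals, so we cannot ask all of them to support one list. Our proof uses the model to discard explanations that do not fit the data. To keep a rival explanation alive, the adversary must make some forged subjects confirm real signals. Those subjects then support these signals under every other explanation too.

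\subsection{Case of an Adversary with Limited View}

Say that a $c$-attack has \emph{view} $v$ if it proceeds as follows. Knowing the labels but not the data, it selects at most $c$ rows to replace and at most $v$ other rows to read. The replacements may depend on the labels and on all the selected rows. Define $\Pow_q^{(v)}$ like $\Pow_q(n,c,c)$, but with the infimum taken over attacks of view $v$. The FDR must still be controlled under every $c$-attack.

\begin{theorem}\label{thm:view}
Suppose Assumption~\ref{ass:seq} with i.i.d.\ models, $2c<n$ and $n=o(s)$.
\begin{enumerate}
\item[(a)] If $v\ge n-2c$, then $\Pow_q^{(v)}\to1$ for every $q$ if and only if $\Omega_{n-2c}\to1$.
\item[(b)] If $0\le v\le n-2c-\gamma n$ for a fixed $\gamma>0$, then $\Pow_q^{(v)}\to1$ for every $q$ if and only if $\Omega_{n-c}\to1$.
\end{enumerate}
\end{theorem}

Keeping enough subjects confidential therefore halves the price of corruption. For fixed $n$ we may take $\gamma=1/n$, and the price jumps from $c$ to $2c$ when the adversary reads one more subject.

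\section{Examples}\label{sec:examples}

\subsection{Ten Sites, One of Them Untrusted}

Take $n=10$, $c=1$, $\kappa=1$, $\eta=1/2$ and $q=0.1$. Then $|\cK|=56$ and $L=2\log672<13.1$. Consider a set of $1000$ hypotheses. Suppose that, whichever site is removed, some eight or nine of the others give p-values of at most $18/N$ to all but $18$ of them. Then $\Vh<50$, so the set is certified.

\subsection{Comparison with Robust P-values}

The following is a form of the classical obstruction to robust testing \cite{Huber}.

\begin{proposition}\label{prop:marginal}
Consider an i.i.d.\ model in which $P_0$ and $P_1$ have total variation distance at most $c/(2n)$. Suppose that a procedure rejects each null with probability at most $q$, for all labels and all $c$-attacks. Then its power is at most $q+e^{-c/6}$, even on clean data.
\end{proposition}

This covers $BH_q$ applied to any p-values that remain valid under attack, since $BH_q$ rejects only p-values of at most $q$. It also covers procedures with robust familywise error control. For example, let $s=\sqrt N$, $n=\lfloor N^{1/4}\rfloor$, $c=\lfloor n/4\rfloor$, $P_0=N(0,1)$ and $P_1=N(a,1)$, with $a=2\sqrt{\log(1/\pi)/(n-2c)}$. Since $a\to0$, all these procedures have power at most $q+o(1)$. On the other hand, the log-likelihood ratio of an alternative from $n-2c$ subjects is $(2+o_P(1))\log(1/\pi)$, so $\Omega_{n-2c}\to1$. By Theorem~\ref{thm:law}, CERTIFY-$c$ has power tending to one under every attack.

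\section{Conclusions}

In two-group models with sufficiently many signals, $n$ subjects of whom $c$ are adversarial allow full asymptotic power exactly when $n-2c$ clean subjects do. This gives a simple rule for sample size: add two subjects for each one that may be corrupted. Reaching this limit can require certifying the list as a whole, since its members may be impossible to confirm one at a time.

Three questions remain open. Our partial power results leave a gap of $2q$ at a fixed level. We have no efficient algorithm when $|\cK|$ is large. Finally, the allowance $L$ grows at least linearly with $\kappa$, so strongly dependent hypotheses need a different treatment.

\appendix
\section{Appendix}

\subsection{Subsamples as Balls into Bins}

We use the following Chernoff bound. Let $\zeta_1,\dots,\zeta_N\in[0,1]$ satisfy $\sum_i\E\zeta_i\le\mu$. Suppose that they are independent, in which case $\kappa=1$, or that each $\zeta_i$ is a function of $p_i^K(X)$ for one fixed $K$ and Assumption~\ref{ass:p} holds. For $\lambda>0$ we have $e^{\lambda\zeta_i}\le1+(e^\lambda-1)\zeta_i$. Markov's inequality applied to $\prod_ie^{\lambda\zeta_i/\kappa}$ then gives
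\begin{equation}\label{eq:chernoff}
\PP\Big(\sum_i\zeta_i\ge y\Big)\le\exp\Big(\frac{(e^\lambda-1)\mu-\lambda y}{\kappa}\Big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:loads}]
Let $g(x):=(1+x)\log(1+x)-x$. This function is increasing on $[0,\infty)$, and $g(\eta)\ge\eta^2/3$ for $\eta\le1$. Apply \eqref{eq:chernoff} with $\mu=k$ and $\lambda=\log(1+x)$. Since $(1+x)\log(1+x)\ge x$,
\[
\PP\big(B^0_{K,k}\ge(1+x)(k+L+u)\big)\le\exp\Big(-\frac{g(x)k+x(L+u)}\kappa\Big).
\]
Now sum over $K$ and $k$, using $e^H\sum_{k\ge1}e^{-g(x)k/\kappa}\le e^H\kappa/g(x)\le 3\kappa e^H/\eta^2=e^{\eta L/\kappa}$.
\end{proof}

\subsection{Defensive and Adversarial Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
Let $d(X,Y)\le c$, and let $G$ be a set of $n-c$ rows on which $X$ and $Y$ agree. For any $S$, let $(K,k)$ attain the minimum in \eqref{eq:vhat} for this $G$. Then $S_{K,k}(Y)=S_{K,k}(X)$, so
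\begin{equation}\label{eq:count}
|S\cap\cH_0|\le B^0_{K,k}+|S\setminus S_{K,k}(Y)|,\qquad k+L+|S\setminus S_{K,k}(Y)|\le\Vh(S).
\end{equation}
Put $W:=1\vee\max_{K,k}B^0_{K,k}/(k+L)$, which does not depend on the attack. By \eqref{eq:count}, $|S\cap\cH_0|\le W\Vh(S)$. Every certified set therefore has $FDP\le qW/(1+2\eta)$. Lemma~\ref{lem:loads} with $u=0$, together with $L\ge\kappa/\eta$, gives
\[
\E W\le1+\eta+\int_\eta^\infty e^{-(x-\eta)L/\kappa}\,dx=1+\eta+\frac\kappa L\le1+2\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power} and Remark~\ref{rem:lists}]
For $|K|=m$, inequality \eqref{eq:chernoff} with $\lambda=1$ gives
\[
\PP\big(|A\setminus S_{K,k}(X)|\ge2k+L\big)\le e^{-k/(4\kappa)}e^{-L/\kappa}.
\]
There are at most $e^H\le e^{L/\kappa}$ such sets $K$. Apply also Lemma~\ref{lem:loads} with $x=\eta$ and $u=k$. With the stated probability, both of the following hold:
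\begin{equation}\label{eq:good}
\begin{aligned}
|A\setminus S_{K,k}(X)|&\le2k+L &&\text{whenever }|K|=m,\\
B^0_{K,j}&\le(1+\eta)(j+L+k) &&\text{for all }K\in\cK,\ j\in[N].
\end{aligned}
\end{equation}
Assume \eqref{eq:good} and let $d(X,Y)\le r$. Every $G$ of size $n-c$ contains a set $K\in\cK$ of $m$ unchanged rows. Hence $\Vh(A)\le3k+2L$, and $A$ is certified. By \eqref{eq:count} and \eqref{eq:good}, the output $R$ satisfies $|R\cap\cH_0|\le(1+\eta)(\Vh(R)+k)$. Since $R$ is a maximizer,
\[
|R\cap\cH_1|\ge|R|-(1+\eta)(\Vh(R)+k)\ge|A|-(1+\eta)(\Vh(A)+k)\ge|A|-8k-4L .
\]

For the remark, let $A=\cH_1$ and let $K$ consist of $m$ unchanged rows. By \eqref{eq:good}, the list $S_{K,k}(Y)$ differs from $A$ in at most $3(2k+L)$ elements. Adding or removing one element changes $\Vh$ by at most one. So this list has size at least $N_1-O(k+L)$ and has $\Vh=O(k+L)$. It is eventually certified, and it can replace $A$ in the middle of the last display.
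\end{proof}

Both of our attacks rest on the following lemma.

\begin{lemma}[Two worlds]\label{lem:worlds}
Let $(\cH_1,X)$ and $(\cH_1',X')$ each have the law of a given two-group model, and suppose that $X$ and $X'$ agree on a possibly random set $K$ of $m$ rows. Form $Y$ from $X$ by copying from $X'$ the last $r$ rows outside $K$. If a procedure has $FDR\le q$ under every $c$-attack, its output $R$ on $Y$ satisfies
\[
\E|R\cap\cH_1|\le\E|\cH_1\cap\cH_1'|+2qs+2\sqrt s .
\]
\end{lemma}

\begin{proof}
We have $d(X,Y)\le r$ and $d(X',Y)\le c$. The conditional law of $Y$ given $(\cH_1',X')$ is thus a $c$-attack. So with $V:=|R\setminus\cH_1'|$, the ratio $F:=V/(|R|\vee1)$ has mean at most $q$. Let $M:=|\cH_1|\vee|\cH_1'|$. Then
\[
|R\cap\cH_1|\le|\cH_1\cap\cH_1'|+\min(V,M).
\]
If $V>0$, then $F\ge V/(V+M)$, so $\min(V,M)\le2VM/(V+M)\le2MF$. In all cases $\min(V,M)\le2sF+2(M-s)_+$. Finally, $\E(M-s)_+\le2\,\E(N_1-s)_+=\E|N_1-s|\le\sqrt s$.
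\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mirror}]
Under MIRROR-$r$, the pairs $(\cH_1,X)$ and $(\cH_1',X')$ are independent and identically distributed given $X^{[m]}$. Both have the law of the model, and $\E|\cH_1\cap\cH_1'|=N\,\E[\ell_{[m]}(X_1)^2]=s\Omega_m$. Apply Lemma~\ref{lem:worlds}.
\end{proof}

\subsection{Theoretical Analysis: The Exact Price of Adversarial Robustness}

We write w.h.p.\ for ``with probability tending to one''. Note that $N_1/s\to1$ in probability. We begin with three tools.

\begin{lemma}\label{lem:uniform}
Consider $e^{O(s)}$ sums, each made of independent $[0,1]$-valued terms, whose means are uniformly $o(s)$. For every fixed $\delta>0$, w.h.p.\ all of them are at most $\delta s$.
\end{lemma}

\begin{proof}
If there are at most $e^{Cs}$ sums, use \eqref{eq:chernoff} with $\lambda=(C+1)/\delta$. The union bound gives a failure probability of at most $e^{-s+o(s)}$.
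\end{proof}

\begin{lemma}[Consensus]\label{lem:consensus}
Fix $0<\varepsilon<\theta$, and assign to each matrix $Y$ a family $\cF(Y)$ of subsets of $[N]$. Call $T$ a consensus if $|T|\ge\theta s$ and $|T\setminus S|\le\varepsilon s$ for all $S\in\cF(Y)$. Suppose that
\begin{enumerate}
\item[(1)] w.h.p., $\cH_1\in\cF(Y)$ for every $Y$ with $d(X,Y)\le c$;
\item[(2)] a consensus exists w.h.p., uniformly over a given class of $c$-attacks.
\end{enumerate}
Consider the procedure that outputs a consensus if there is one, and nothing otherwise. It has $FDR\le\varepsilon/\theta+o(1)$ uniformly over all $c$-attacks, and power at least $\theta-\varepsilon-o(1)$ uniformly over the class.
\end{lemma}

\begin{proof}
On the event in (1), every consensus has at least $\theta s$ members, of which at most $\varepsilon s$ are null.
\end{proof}

The third tool concerns the test $\mathbf 1\{\ell_K\ge1/2\}$ with $|K|=j$. Let $\alpha_j$ and $\beta_j$ be its type I and type II error probabilities. Since $\E\ell_K=\pi$ and $\E\ell_K^2=\pi\Omega_j$,
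\[
(1-\pi)\alpha_j+\pi\beta_j=\E\min(\ell_K,1-\ell_K)\le2\,\E[\ell_K(1-\ell_K)]=2\pi(1-\Omega_j).
\]
As $\pi\le1/2$, it follows that
\begin{equation}\label{eq:errors}
N\alpha_j\le4s(1-\Omega_j),\qquad\beta_j\le2(1-\Omega_j).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
By Theorem~\ref{thm:mirror}, (i) gives $\liminf\Omega_m\ge1-2q$ for every $q$, which is (iv). The same theorem for $m$ subjects and $c=r=0$ shows that (ii) implies (iv). Since BH controls the FDR, (iii) implies (ii). Assume (iv) from now on.

\emph{Proof of (i).} Fix a small $\delta>0$, and let $T_K(Y):=\{i:\ell_K(Y_i)\ge1/2\}$. For $|K|=m$, \eqref{eq:errors} gives $\E|T_K(X)\triangle\cH_1|=o(s)$. There are $\binom n{c+r}=e^{O(s)}$ such sets $K$. By Lemma~\ref{lem:uniform}, w.h.p.
\begin{equation}\label{eq:close}
|T_K(X)\triangle\cH_1|\le\delta s\qquad\text{whenever }|K|=m .
\end{equation}
Put $S\in\cF(Y)$ if there is a set $G$ of $n-c$ rows such that $|T_K(Y)\triangle S|\le\delta s$ for all $K\subseteq G$ of size $m$. Taking $G$ among the unchanged rows verifies condition (1) of Lemma~\ref{lem:consensus}.

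If $d(X,Y)\le r$, every $G$ contains $m$ unchanged rows. On \eqref{eq:close}, every $S\in\cF(Y)$ then satisfies $|S\triangle\cH_1|\le2\delta s$. So w.h.p.\ $\cH_1$ is a consensus, with $\theta=1-\delta$ and $\varepsilon=2\delta$. If $2\delta/(1-\delta)<q$, Lemma~\ref{lem:consensus} gives $\liminf\Pow_q(n,c,r)\ge1-3\delta$. Let $\delta\downarrow0$.

\emph{Proof of (iii).} Let $k:=\lceil4s(1-\Omega_m)+\sqrt s\,\rceil$, so that $k\to\infty$ and $k=o(s)$. If $|K|=m$ and $\ell_K(X_i)\ge1/2$, the likelihood ratio p-value is at most $\alpha_m\le k/N$. Thus $S_{K,k}(X)\supseteq T_K(X)$. By \eqref{eq:close}, the list $S_{[m],k}(X)$ contains $(1-o_P(1))s$ alternatives. It satisfies \eqref{eq:bh} w.h.p., in which case $BH_q$ rejects all of it. Fatou's lemma gives (iii).

\emph{The last assertion.} If $H=o(s)$, then $L=o(s)$. Condition on labels with $s/2\le N_1\le2s$. For $|K|=m$, the expected number of alternatives outside $S_{K,k}(X)$ is at most $N_1\beta_m\le k$. So Theorem~\ref{thm:power} eventually applies with $A=\cH_1$. It gives, w.h.p., at least $N_1-o(s)$ true discoveries under all $r$-attacks at once.
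\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $h:=\log\binom nm$ and $\delta:=s/h\to0$. Since $h\to\infty$, we have $n\to\infty$ and eventually $m<n$. Use binary entries, with $P_1(0)=1$ and $P_0(0)=1/n$. Put $N:=\lceil\delta sn^m\rceil$ and $\pi:=s/N$. As $\delta n^m\ge se^h/h\to\infty$, we have $\pi\to0$ and $N\sim\delta sn^m$. Hence
\[
\Omega_m=\frac{\pi}{\pi+(1-\pi)n^{-m}}\ge\frac1{1+Nn^{-m}/s}\longrightarrow1 .
\]

For $|K|=m$, let $Z_K$ be the set of columns whose zeros are exactly the rows in $K$. These columns are null. The count $|Z_K|$ is binomial with parameters $N$ and $p:=(1-\pi)n^{-m}(1-1/n)^{n-m}$, and eventually $\delta s/3\le Np\le2\delta s$. For $z:=\lceil2s\rceil\le3s$,
\[
\PP(|Z_K|\ge z)\ge(Np/z)^z(1-p)^N\ge(\delta/9)^{3s}e^{-4\delta s}=e^{-o(h)},
\]
because $s\log(1/\delta)=h\delta\log(1/\delta)=o(h)$. The $e^h$ counts $|Z_K|$ are cells of one multinomial vector. They are therefore negatively associated \cite{JP}, which gives
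\[
\PP\big(\max_K|Z_K|<z\big)\le\prod_K\PP(|Z_K|<z)\le\exp\big(-e^{h-o(h)}\big)\longrightarrow0 .
\]

Define $(\cH_1',X')$ as follows. Let $K$ be the first set, in a fixed order, with $|Z_K|\ge N_1$. Exchange the labels and entries of the alternatives with those of a uniformly chosen subset of $Z_K$ of size $N_1$. If there is no such $K$, change nothing.

This move preserves $N_1$ and all the counts $|Z_K|$, so the reverse move has the same probability $1/\binom{|Z_K|}{N_1}$. It also permutes i.i.d.\ labeled columns, so the two configurations are equally likely. Hence $(\cH_1',X')$ has the law of the model. All exchanged columns vanish on $K$, so $X$ and $X'$ agree on $m$ rows. W.h.p.\ the exchange takes place, and then $\cH_1\cap\cH_1'=\emptyset$. By the Cauchy--Schwarz inequality, $\E|\cH_1\cap\cH_1'|=o(s)$. Lemma~\ref{lem:worlds} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:effects}]
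Let $t:=\sqrt{2\log(1/\pi)}\to\infty$. Given $\xi_i$, the z-score $z_i$ of an alternative from $m$ rows has law $N(\xi_it\sqrt{m/n},1)$.

\emph{Upper bound.} The likelihood ratio is a mixture of the functions $e^{\nu z_i-\nu^2/2}\le e^{z_i^2/2}$. Thus $\ell_{[m]}(X_i)\le2\pi e^{z_i^2/2}$, which tends to zero uniformly on $|z_i|\le(1-\delta)t$ for fixed $\delta\in(0,1)$. For an alternative, $z_i/t$ converges in law to $\xi_i\sqrt\rho$. So $\limsup\Omega_m\le\PP(\xi_i\sqrt\rho\ge1-\delta)$. Let $\delta\downarrow0$ and apply Theorem~\ref{thm:mirror}.

\emph{Lower bound.} We may assume $\beta^*>0$. Take $\delta>0$ so small that $\beta^*_\delta:=\PP(\xi_i\sqrt\rho>1+2\delta)>0$. Let $A:=\{i\in\cH_1:\xi_i\sqrt\rho>1+2\delta\}$, so that $|A|/s\to\beta^*_\delta$ in probability. Condition on labels and effects with $\beta^*_\delta s/2\le|A|\le2s$, and let $k:=\lceil s/t+\sqrt s\,\rceil$.

Since $\Phi(-t)\le\pi/t\le k/N$, a z-score of at least $t$ has a p-value of at most $k/N$. Eventually every $i\in A$ has mean z-score at least $(1+\delta)t$. Its p-value then exceeds $k/N$ with probability at most $\Phi(-\delta t)\le1/(2t)$. As $k\to\infty$ and $k+L=o(s)$, Theorem~\ref{thm:power} gives at least $|A|-o(s)$ true discoveries w.h.p. Let $\delta\downarrow0$.
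\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
For an alternative, the posterior log-odds are $\Lambda_{[m]}-\log\frac{1-\pi}\pi$. After division by $\omega\to\infty$, they converge in law to $N(b,1)$. Hence $\Omega_m\to\Phi(b)$, and Theorem~\ref{thm:mirror} gives the upper bound.

For the lower bound, fix a small $\delta>0$. Put $\tau:=\log(1/\pi)+\sqrt\omega$ and $y:=\sqrt{mD/\omega}$. Then $(mD-\tau)/\omega\to b$ and $y\to\infty$. Define
\[
T_K(Y):=\{i:\Lambda_K(Y_i)\ge\tau\},\qquad F_J(Y):=\{i:\Lambda_J(Y_i)<|J|D-y\sigma\sqrt n\}.
\]
Call a pair $(G,S)$ with $|G|=n-c$ \emph{plausible} if
\begin{enumerate}
\item[(P1)] $|T_K(Y)\setminus S|\le\delta s$ for all $K\in\cK$ with $K\subseteq G$;
\item[(P2)] $|F_J(Y)\cap S|\le\delta s$ for all $J\subseteq G$ with $|J|\le c$.
\end{enumerate}
Let $\cF(Y)$ consist of the sets $S$ that occur in plausible pairs. We apply Lemma~\ref{lem:consensus} with $\theta=\Phi(b)-2\delta$ and $\varepsilon=3\delta$.

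By Markov's inequality, $\E|T_K(X)\cap\cH_0|\le Ne^{-\tau}=o(s)$. By Chebyshev's inequality, $\E|F_J(X)\cap\cH_1|\le s/y^2=o(s)$. Taking complements shows that at most $e^H$ sets have size at most $c$. Lemma~\ref{lem:uniform} therefore gives, w.h.p.,
\begin{equation}\label{eq:typical}
\begin{aligned}
|T_K(X)\cap\cH_0|&\le\delta s&&\text{for all }K\in\cK,\\
|F_J(X)\cap\cH_1|&\le\delta s&&\text{whenever }J\in\cK\text{ or }|J|\le c .
\end{aligned}
\end{equation}
Let $d(X,Y)\le c$, and let $G^*$ be a set of $n-c$ unchanged rows. On \eqref{eq:typical}, the pair $(G^*,\cH_1)$ is plausible, which is condition (1). For condition (2) we may pass to a subsequence along which $c/n$ converges.

\emph{Case 1: $c/n\to0$.} Let
\[
T:=\{i\in\cH_1:\Lambda_{[n]}(X_i)-2cD\ge\tau+\delta\omega\}.
\]
A sum of $2c$ terms has variance $2c\sigma^2=o(\omega^2)$, so $|T|/s\to\Phi(b-\delta)>\theta$ in probability. If $|K|=m$ and $i\in T\setminus T_K(X)$, then $\Lambda_{[n]\setminus K}(X_i)-2cD>\delta\omega$. For an alternative, this has probability at most $2c/(\delta^2m)=o(1)$. By Lemma~\ref{lem:uniform}, w.h.p.\ $|T\setminus T_K(X)|\le\delta s$ for all $K$ of size $m$. Given a plausible pair $(G,S)$, choose such a $K$ inside $G\cap G^*$. Then (P1) gives $|T\setminus S|\le2\delta s$. So $T$ is a consensus.

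\emph{Case 2: $c/n$ has a positive limit.} For $|K|=m$, the count $|T_K(X)\cap\cH_1|$ is binomial with mean $(\Phi(b)+o(1))s$. It falls below $(\Phi(b)-\delta)s$ with probability exponentially small in $s$. Since $H=o(s)$, w.h.p.\ this happens for no such $K$. We work on this event and on \eqref{eq:typical}.

Among all plausible pairs, choose $(G_1,S_1)$ so that $J_1:=G_1\setminus G^*$ is as large as possible. Take $K_1\subseteq G_1\cap G^*$ of size $m$, and let
\[
T:=T_{K_1}(X)\cap\cH_1\cap S_1 .
\]
Since $T_{K_1}(X)=T_{K_1}(Y)$, property (P1) for $(G_1,S_1)$ gives $|T|\ge\theta s$.

Now let $(G,S)$ be any plausible pair, and put $K:=(G\cap G^*)\cup(G\cap J_1)$. The set $G\setminus K$ lies in $G\setminus G^*$, which has at most $|J_1|$ elements by the choice of $G_1$. It also lies in $[n]\setminus(G^*\cup J_1)$, which has $c-|J_1|$ elements. Hence $|G\setminus K|\le c/2$, that is,
\[
|K|\ge m+c/2 .
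\]
Because $T\subseteq\cH_1$, at most $\delta s$ members of $T$ lie in $F_{G\cap G^*}(Y)=F_{G\cap G^*}(X)$, by \eqref{eq:typical}. Because $T\subseteq S_1$, at most $\delta s$ lie in $F_{G\cap J_1}(Y)$, by (P2) for $(G_1,S_1)$. Every other $i\in T$ satisfies
\[
\frac{\Lambda_K(Y_i)-\tau}\omega\ge\frac{(m+c/2)D-2y\sigma\sqrt n-\tau}{\omega}\ge b+o(1)+\frac c{2m}\,y^2-\frac{2y}{\sqrt\gamma}.
\]
The right side tends to infinity, so eventually all these $i$ lie in $T_K(Y)$. Then (P1) for $(G,S)$ gives $|T\setminus S|\le3\delta s$. So $T$ is a consensus.

If $3\delta/\theta<q$, Lemma~\ref{lem:consensus} now gives $\liminf\Pow_q(n,c,c)\ge\Phi(b)-5\delta$. Let $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:view}]
MIRROR-$c$ has view $n-2c$, so (a) follows from Theorems~\ref{thm:mirror} and~\ref{thm:law}. MIRROR-$0$ leaves the data unchanged, which an adversary of any view can do. So Theorem~\ref{thm:mirror} also gives necessity in (b).

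For sufficiency in (b), let $\Omega_{n-c}\to1$ and $w:=n-2c-v\ge\gamma n$. By \eqref{eq:errors}, $N\alpha_{n-c}=o(s)$ and $\beta_{n-c}\to0$. Let $\varrho:=\int\sqrt{dP_0\,dP_1}$. The Cauchy--Schwarz inequality, applied on the rejection and acceptance regions, gives $\varrho^{n-c}\le\sqrt{\alpha_{n-c}}+\sqrt{\beta_{n-c}}\to0$. Hence $\varrho^w\le(\varrho^{n-c})^\gamma\to0$. For a set $U$ of $w$ rows, let $\psi_U$ be the test that rejects when the likelihood on $U$ is larger under $P_1$ than under $P_0$. Its two error probabilities sum to at most $\varrho^w$.

For $U\subseteq G$ with $|U|=w$ and $|G|=n-c$, define a function of one column by
\[
\chi_{G,U}:=\mathbf 1\{\ell_G\ge1/2\}\,\psi_U .
\]
Let $\bar\chi_{G,U}$ be its expectation when the entries in $U$ are redrawn independently from $P_0$. This depends only on the entries in $G\setminus U$. Fix a small $\delta>0$. Put $S\in\cF(Y)$ if $|S|\ge(1-\delta)s$ and there is a $G$ such that, for every $U\subseteq G$ of size $w$,
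\begin{equation}\label{eq:view}
\sum_{i\in S}\big(1-\chi_{G,U}(Y_i)\big)\le\delta s\qquad\text{and}\qquad\sum_{i\in[N]}\bar\chi_{G,U}(Y_i)\le\delta s .
\end{equation}
For $Y=X$ and $S=\cH_1$, these sums have means at most $s(\beta_{n-c}+\varrho^w)$ and $N\alpha_{n-c}+s\varrho^w$. Both are $o(s)$, and there are at most $3^n$ pairs $(G,U)$. So Lemma~\ref{lem:uniform} verifies condition (1) of Lemma~\ref{lem:consensus}, on taking $G$ among the unchanged rows.

Now fix an attack of view $v$, and condition on the labels and on the adversary's randomness. This determines the selected rows. Each $G$ contains a set $U=U(G)$ of $w$ rows that are neither read nor replaced. For one such $G$, condition further on the rows of $X$ outside $U$. This determines the rows of $Y$ outside $U$, and hence the second sum in \eqref{eq:view}. The variables $\chi_{G,U}(Y_i)$, $i\in\cH_0$, are then independent with means $\bar\chi_{G,U}(Y_i)$. By \eqref{eq:chernoff} with $\lambda=1$,
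\[
\PP\Big(\sum_{i\in[N]}\bar\chi_{G,U}(Y_i)\le\delta s\ \text{ and }\sum_{i\in\cH_0}\chi_{G,U}(Y_i)\ge3\delta s\Big)\le e^{-\delta s}.
\]
Take a union bound over $G$. Except with probability $2^ne^{-\delta s}\to0$, every $S\in\cF(Y)$ contains at most $4\delta s$ nulls, and hence at least $(1-5\delta)s$ alternatives. If also $|N_1-s|\le\delta s$, then $|\cH_1\setminus S|\le6\delta s$ for all $S\in\cF(Y)$. So w.h.p.\ $\cH_1$ is a consensus, with $\theta=1-\delta$ and $\varepsilon=6\delta$. Apply Lemma~\ref{lem:consensus} and let $\delta\downarrow0$.
\end{proof}

\subsection{Examples}

\begin{proof}[Proof of Proposition~\ref{prop:marginal}]
Fix labels with $i\in\cH_1$, and let $X$ be the corresponding data. Let $X'$ be data for the labels in which $i$ is made null. Couple them so that all other columns agree and the entries of column $i$ are maximally coupled, independently across rows. Then $d(X,X')$ is binomial with mean at most $c/2$. By \eqref{eq:chernoff} with $\lambda=\log2$, it exceeds $c$ with probability at most $e^{c/2-c\log2}\le e^{-c/6}$.

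Consider the $c$-attack on $X'$ that outputs $X$ if $d(X,X')\le c$, and $X'$ otherwise. Under this attack the null $i$ is rejected with probability at most $q$. So $i$ is rejected on $X$ with probability at most $q+e^{-c/6}$. Sum over $i\in\cH_1$ and average over the labels.
\end{proof}

\end{document}
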